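\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Acceleration by a prescribed momentum factor requires a hidden scalarization in memoryless multi-objective gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective gradient methods replace the fixed weights of a scalarization by weights that are recomputed at every iteration. One of them, multi-objective FISTA, has the rate $O(1/k^2)$ for a two-parameter family of momentum factors. We ask which other ways of choosing the weights are compatible with acceleration. We consider every memoryless weighting rule that is invariant under rotation and scaling, is bounded by the gradients, and returns the common gradient when all gradients agree. The stepsize is constant, and the momentum factor is any sequence in $[0,1]$ fixed in advance. We prove that an accelerated rule must not, at high speed, increase the energy of one fixed weighted sum of the objectives. Otherwise, no momentum factor gives a worst-case rate $o(1/(k\log k))$, and every factor tending to one causes exponential divergence on some smooth strongly convex problem whose objectives share their minimizer. Two characterizations follow within this class. A continuous rule that reads only the gradients can be accelerated if and only if it is a fixed convex combination. A rule that takes convex combinations, ignores the order and repetition of objectives, and can be accelerated for every number of objectives has the same high-speed response as multi-objective FISTA.
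\end{abstract}

\section{Introduction}
This paper concerns gradient methods for the multi-objective problem
\begin{equation}\label{eq:MOP}
    \min_{x\in\R^n}\quad F(x):=(f_1(x),\dots,f_m(x))^\top,
\end{equation}
where each $f_i\colon\R^n\to\R$ is convex and has an $L$-Lipschitz gradient. It is the convex-composite problem of \citet{TFYb} with zero nonsmooth terms, so a method that fails on~\eqref{eq:MOP} also fails in the composite setting.

The simplest approach to~\eqref{eq:MOP} is to minimize a weighted sum of the objectives, for which the user has to supply the weights. Descent methods avoid this by computing weights from the current gradients. The basic example is the steepest descent method \citep{FS,Des}. Its use in multi-task learning \citep{SK} has led to many other rules for combining gradients \citep{Yu,Liu,QR}.

For $m=1$, a momentum step improves the rate of the gradient method from $O(1/k)$ to $O(1/k^2)$ \citep{Nes,BT}. For $m\ge2$ the situation is less simple. \citet{AG} proved convergence of the inertial steepest descent dynamics under strong damping. \citet{EE} obtained the accelerated rate assuming that the weights eventually stop changing. \citet{TFYa} removed this assumption with multi-objective FISTA, whose subproblem contains an extra term involving the previous iterate, and \citet{SP} found a related method whose weights depend on the momentum. \citet{TFYb} then showed that multi-objective FISTA keeps its rate for a two-parameter family of momentum factors. Later work treats further factors, restarts, and convergence of the iterates \citep{LTY,Yin,Huang}.

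All of these results give sufficient conditions for particular rules. They do not tell us whether the extra term is needed, although the dependence on the momentum has been listed as a drawback \citep{JL}. Nor do they tell us whether a different rule, perhaps with a different momentum factor, would serve equally well. The lower bounds of \citet{Sam} are lifted from single-objective problems and do not address the choice of weights.

Here we vary both the weighting rule and the momentum factor. The rule may be any function of the current gradients, the momentum, and the last change in the objective values that satisfies the four conditions of Definition~\ref{def:rule}. The momentum factor may be any prescribed sequence in $[0,1]$, which includes every fixed restart schedule. For a constant stepsize, we prove the following.
\begin{enumerate}
    \item \emph{Every accelerated rule hides a scalarization.} There must be one weighted sum, independent of the problem, whose energy the rule does not increase at high speed. Without it, no momentum factor attains the rate $o(1/(k\log k))$, and every factor that tends to one diverges exponentially on some strongly convex problem (Theorem~\ref{thm:main}).
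    \item \emph{Among continuous rules that read only the gradients, exactly the weighted sums can be accelerated} (Theorem~\ref{thm:blind}). Hence some extra term is necessary, whichever such descent direction one starts from.
    \item \emph{Among weight-free rules, the high-speed response of multi-objective FISTA is forced} (Theorem~\ref{thm:free}). Weight-free means that the rule takes convex combinations, is defined for every $m$, and ignores the order and repetition of objectives.
\end{enumerate}

It is known that non-conservative forces can destabilize weakly damped motion; see \citet{OAP} for Nesterov's differential equation. Our difficulty is that the force cannot be chosen. An arbitrary, possibly discontinuous rule produces it from the gradients of convex functions. We first extract finitely many configurations of gradients that together raise the energy of every objective by the same amount. This separation argument is in the spirit of the Dutch book theorem of \citet{dF} and the aggregation theorem of \citet{Har}. We then build convex objectives that lead the iterates through these configurations again and again, on growing scales. Designing a function around a desired trajectory is a familiar technique for single-objective momentum methods \citep{LRP,AK,GTD}.

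Section~\ref{sec:pre} introduces the class of methods. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:char} derives the characterizations and a converse, and Section~\ref{sec:conc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions and notations}
We regard every $\R^n$ as a subspace of the Hilbert space of square-summable sequences. For a tuple $G=(g_1,\dots,g_m)$ of vectors in this space, we write
\[
    G\lambda:=\sum_{i=1}^m\lambda_ig_i,\qquad G^\top v:=(\ip{g_i}{v})_{i=1}^m,\qquad G+z:=(g_1+z,\dots,g_m+z).
\]
The unit simplex of $\R^m$ is $\Delta^m$, the all-ones vector is $\one$, and $f_\lambda:=\sum_i\lambda_if_i$.

A point is \emph{weakly Pareto optimal} if no other point is strictly better in every objective, and $X^*$ denotes the set of such points. We measure progress by the merit function used in \citet{TFYa,TFYb},
\[
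    u_0(x):=\sup_{z\in\R^n}\min_{i=1,\dots,m}[f_i(x)-f_i(z)],
\]
which is nonnegative and vanishes exactly on $X^*$.

Throughout, the constants $\ell\ge L>0$ are fixed. Let $\mathcal F_m$ be the class of problems~\eqref{eq:MOP}, in any dimension, whose objectives have $L$-Lipschitz gradients and are strongly convex with some positive modulus. For such a problem and a starting point $x^0$, put $D:=\sup_{z\in X^*}\norm{x^0-z}<\infty$.

\subsection{The accelerated gradient method with a general weighting rule}
\begin{definition}\label{def:rule}
A \emph{weighting rule} assigns a vector $d(G,v,\delta)$ to every tuple $G=(g_1,\dots,g_m)$, vector $v$, and $\delta\in\R^m$, subject to the following conditions.
\begin{enumerate}[label=(R\arabic*)]
    \item $d(G,v,\delta)=G\omega$, where $\omega\in\R^m$ depends only on $\delta$ and on the inner products among $g_1,\dots,g_m,v$.
    \item $d(tG,tv,t^2\delta)=t\,d(G,v,\delta)$ for all $t>0$.
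    \item $d(G,v,\delta)=g$ whenever $g_1=\dots=g_m=g$.
    \item $\norm{d(G,v,\delta)}\le C\max_i\norm{g_i}$ for some constant $C$.
\end{enumerate}
\end{definition}
The first two conditions say that the rule has no preferred coordinates and no preferred unit of length. The third says that the method below reduces to Nesterov's method when the objectives agree. We do not assume continuity, nonnegative weights, or any descent property.

\begin{algorithm}\label{alg}
Given a weighting rule $d$, a \emph{momentum factor} $\{\gamma_k\}\subseteq[0,1]$, and $x^0=y^1$, repeat for $k=1,2,\dots$:
\begin{align*}
    d^k&=d\bigl((\nabla f_i(y^k))_{i=1}^m,\ \ell(y^k-x^{k-1}),\ \ell(F(y^k)-F(x^{k-1}))\bigr),\\
    x^k&=y^k-d^k/\ell,\\
    y^{k+1}&=x^k+\gamma_k(x^k-x^{k-1}).
\end{align*}
\end{algorithm}

Each weighted sum $d=G\lambda$ with $\lambda\in\Delta^m$ is a weighting rule. Three more have the form
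\begin{equation}\label{eq:examples}
    d=G\omega,\qquad \omega\in\argmax_{\omega'\in\Delta^m}\Bigl\{\ip{\omega'}{c}-\tfrac12\norm{G\omega'}^2\Bigr\}.
\end{equation}
The choice $c=0$ gives the steepest descent rule, and $c=G^\top v$ gives the rule of \citet{SP}. The choice $c=\delta$ gives multi-objective FISTA, because~\eqref{eq:examples} is then the dual of its subproblem
\[
    \min_z\ \max_i\bigl[\ip{\nabla f_i(y^k)}{z-y^k}+f_i(y^k)-f_i(x^{k-1})\bigr]+\frac\ell2\norm{z-y^k}^2.
\]

For a given rule and momentum factor, the \emph{worst-case error} is
\[
    E_k:=\sup\frac{u_0(x^k)}{LD^2},
\]
where the supremum runs over all problems in $\mathcal F_m$ and all $x^0$ with $D>0$. In this notation, the rate proved by \citet[Section~3]{TFYb} has the following consequence.

\begin{theorem}[\citealp{TFYb}]\label{thm:TFY}
Let $a\in[0,1)$, $b\in[a^2/4,1/4]$, and
\begin{equation}\label{eq:ab}
    t_1=1,\qquad t_{k+1}=\sqrt{t_k^2-at_k+b}+\tfrac12,\qquad\gamma_k=(t_k-1)/t_{k+1}.
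\end{equation}
Then multi-objective FISTA satisfies $E_k=O(1/k^2)$ for every $m\ge1$.
\end{theorem}
Every factor~\eqref{eq:ab} tends to one. We shall ask much less of a rule than Theorem~\ref{thm:TFY} provides.

\begin{definition}
A weighting rule is \emph{accelerable} if $E_k=o(1/(k\log k))$ for some momentum factor. It is \emph{stable} if, for some momentum factor with $\gamma_k\to1$, the iterates are bounded for every problem in $\mathcal F_m$ and every starting point.
\end{definition}

\section{Dissipative weights and the failure of acceleration}\label{sec:main}
This section gives a necessary condition for a rule to be accelerable or stable. The condition concerns steps in which the momentum is much larger than the gradients. For a tuple $G$ and a unit vector $e$, define the \emph{high-speed response}
\begin{equation}\label{eq:h}
    h(G,e):=\limsup\ \ip{d(G+z,\,v,\,G^\top v+s\one)}{e},
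\end{equation}
where the upper limit is taken as $\norm v\to\infty$, $v/\norm v\to e$, $z\to0$, and $s/\norm v\to0$. With $z=0$ and $s=0$, these are the data that the rule receives where the objectives are affine. The variables $z$ and $s$ allow a small perturbation common to all objectives. By Definition~\ref{def:rule}, $h$ is finite, positively homogeneous in $G$, and invariant under linear isometries.

\begin{definition}
A vector $\lambda\in\R^m$ with $\sum_i\lambda_i=1$ is a \emph{dissipative weight} of the rule if
\[
    \ip{G\lambda}{e}\le h(G,e)\quad\text{for all tuples $G$ and unit vectors $e$.}
\]
\end{definition}
To leading order, a fast step with $\gamma_{k-1}=1$ changes the energy $f_\lambda(x^k)+\frac\ell2\norm{x^k-x^{k-1}}^2$ by $\ip{G\lambda-d}{v}/\ell$, which explains the name. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d$ be a weighting rule with no dissipative weight. Then there are $\bar\gamma<1$ and $n$, depending only on $d$ and $\ell/L$, such that Algorithm~\ref{alg} has the following properties.
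\begin{enumerate}
    \item If $\gamma_k\ge\bar\gamma$ for all large $k$, then there are a problem in $\mathcal F_m$ on $\R^n$, all of whose objectives are minimized at the origin, and a starting point for which $u_0(x^k)$ and $\norm{x^k}$ grow at least exponentially.
    \item For every momentum factor, either $\sup_kE_k=\infty$, or there is $c>0$ with $E_k\ge c/(k\log k)$ for all $k\ge2$.
\end{enumerate}
In particular, every accelerable or stable rule has a dissipative weight.
\end{theorem}

We prove the theorem through four lemmas. The first turns the absence of a dissipative weight into a finite source of energy. Call a pair $(G,e)$ \emph{exposed} if there is $p\perp e$ with $\ip{g_i}{p}>0$ for all $i$.

\begin{lemma}\label{lem:pump}
If $d$ has no dissipative weight, then there are exposed pairs $(G^l,e^l)$, $l=1,\dots,P$, and a number $\eta>0$ such that
\begin{equation}\label{eq:pump}
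    \sum_{l=1}^P\bigl[\ip{g_i^l}{e^l}-h(G^l,e^l)\bigr]=\eta\quad\text{for all }i=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that there are no such pairs. For $c\in\R^m$, put
\[
    \pi(c):=\inf\Bigl\{\sum_lh(G^l,e^l)-t\ \Bigm|\ \sum_l(G^l)^\top e^l=c+t\one\Bigr\},
\]
where the infimum runs over $t\in\R$ and finite, possibly empty, families of exposed pairs. Our supposition means that $\pi(0)=0$. Every $c$ has a representation, namely $g_i=c_ie+p$ with $0\ne p\perp e$. Joining representations of $c$ and $-c$ shows that $\pi(c)>-\infty$. Thus $\pi$ is finite and sublinear, and so $\ip\lambda\cdot\le\pi$ for some $\lambda\in\R^m$.

The empty family gives $\pi(\pm\one)\le\pm1$, so $\sum_i\lambda_i=1$. A family with one member gives $\ip{G\lambda}{e}\le h(G,e)$ for every exposed pair. For an arbitrary pair, take a unit vector $p$ orthogonal to $e$ and to all $g_i$. Then $(G+tp,e)$ is exposed for $t>0$, and a diagonal argument in~\eqref{eq:h} yields
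\[
    h(G,e)\ge\limsup_{t\searrow0}h(G+tp,e)\ge\ip{G\lambda}{e}.
\]
Hence $\lambda$ is a dissipative weight, which is a contradiction.
\end{proof}

\subsection{A model trajectory}
Fix pairs as in Lemma~\ref{lem:pump}. By homogeneity, we may assume $\norm{g_i^l}\le1/32$. Choose exposing vectors $p^l$ with $\norm{p^l}^2=1/8$, and $\beta\in(0,1/20]$ with $\ip{g_i^l}{p^l}\ge\beta$ for all $i$ and $l$.

Let $J\ge4$ be an integer to be fixed later. Let $\R^n$ be the orthogonal sum of a line, spanned by a unit vector $u$, and of subspaces $H_0,\dots,H_J$ of dimension $m+2$. Put $H_{j+J}:=H_j$ for $j\ge1$; note that $H_0$ is not reused. For each $j\ge0$, take $l\equiv j\pmod P$, place an isometric copy $(g_{j,1},\dots,g_{j,m},q_j,p_j)$ of $(G^l,e^l,p^l)$ in $H_j$, and put $h_j:=h(G^l,e^l)$. Define
\[
    \xi_j:=p_j-p_{j+1}+\tfrac32q_j+\tfrac12q_{j+1},\qquad
    \zeta_j:=p_{j+1}-p_j-\tfrac12q_j-\tfrac32q_{j+1}.
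\]

The model trajectory consists of the \emph{legs} in the table below. Each leg carries an affine function, which we call its \emph{piece}. The bounce and the coast come first. They are followed by \emph{stages} $j=0,1,\dots$, each made of a pumping leg, an ascent, and a descent. Stage~$0$ has no pumping leg.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Leg & Time & Position & Piece\\
\midrule
bounce & $0\le t\le\frac14$ & $p_0-\frac38q_0-\frac18u+tu-2t^2(u-q_0)$ & $\bar W(x)=4\ip{u-q_0}{x}-1$\\
coast & $0\le t\le\frac14$ & $p_0-(\frac14-t)q_0$ & $0$\\
pumping $j$ & $t=0$ & $p_j$, with velocity $q_j$ & $\bar C_{j,i}(x)=\ip{g_{j,i}}{x-p_j}$\\
ascent $j$ & $0\le t\le1$ & $p_j+tq_j-\frac12t^2\xi_j$ & $\bar A_j(x)=\ip{\xi_j}{x-p_j}$\\
descent $j$ & $0\le t\le1$ & $p_{j+1}-(1-t)q_{j+1}-\frac12(1-t)^2\zeta_j$ & $\bar B_j(x)=\ip{\zeta_j}{x-p_{j+1}}$\\
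\bottomrule
\end{tabular}
\end{center}
Position and velocity are continuous from one leg to the next. In particular, ascent~$j$ meets descent~$j$ at $\frac12(p_j+p_{j+1})+\frac14(q_j-q_{j+1})$, with velocity $p_{j+1}-p_j-\frac12(q_j+q_{j+1})$. On each leg of positive duration, the acceleration is minus the gradient of the piece. The next lemma shows that this piece dominates those of the neighboring legs.

\begin{lemma}\label{lem:model}
The following statements hold for each $i$, where pieces that do not exist are omitted.
\begin{enumerate}
    \item At time $t$ of ascent $j$, we have
    \[
        \bar A_j\ge\frac t8,\qquad \bar A_j-\bar B_j\ge\frac{1-t}4,\qquad \bar A_j-\max(\bar B_{j-1},\bar C_{j,i})\ge\frac t{16},
    \]
    and $\bar A_j$ exceeds every other piece of stages $j-1,j,j+1$ by at least $\beta/2$. The same holds at time $1-t$ of descent $j$, with $(\bar A_j,\bar B_j,\bar B_{j-1},\bar C_{j,i})$ replaced by $(\bar B_j,\bar A_j,\bar A_{j+1},\bar C_{j+1,i})$.
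    \item We have $\bar W=4t(1-4t)$ on the bounce, $\bar W=-4t$ on the coast, and $\bar W\le-1$ on stage $0$. On the bounce and the coast, the $H_0$-component of the position is $p_0-sq_0$ with $0\le s\le3/8$, and there $\bar A_0=-3s/2$ and $\bar B_0\le-1/16$.
    \item Where legs meet, the slopes of their pieces along the velocity are $(-4,0)$ for $(\bar W,0)$, $(0,\frac32)$ for $(0,\bar A_0)$, $(-\frac54,\frac54)$ for $(\bar A_j,\bar B_j)$, and $(-\frac32,s,\frac32)$ with $|s|\le\frac1{32}$ for $(\bar B_{j-1},\bar C_{j,i},\bar A_j)$. At the start of the bounce, the slope of $\bar W$ is $4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The position on ascent $j$ is $(1-\frac12t^2)p_j+\frac12t^2p_{j+1}+(t-\frac34t^2)q_j-\frac14t^2q_{j+1}$. Substituting it gives
\begin{align*}
    \bar A_j&=\tfrac32t-\tfrac{11}8t^2, & \bar B_j&=-\tfrac14-\tfrac12t+\tfrac78t^2, & \bar C_{j,i}&\le\tfrac1{32}t,\\
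    \bar A_{j-1}&=-\tfrac14+\tfrac12t-\tfrac5{16}t^2, & \bar B_{j-1}&=-\tfrac32t+\tfrac{17}{16}t^2, & \bar C_{j-1,i}&\le-\beta,\\
    \bar A_{j+1}&=-\tfrac18-\tfrac5{16}t^2, & \bar B_{j+1}&=-\tfrac18+\tfrac1{16}t^2, & \bar C_{j+1,i}&\le-\tfrac12\beta+\tfrac1{128}t.
\end{align*}
Here $\bar A_j-\bar B_j=\frac14(1-t)(1+9t)$ and $\bar A_{j-1}\le-1/20$, and (i) follows for the ascent. The substitution $(p_{j+s},q_{j+s})\mapsto(p_{j+1-s},-q_{j+1-s})$ turns this computation into the one for the descent in reversed time. For (ii), note that $\bar B_0(p_0-sq_0)=-\frac14+\frac s2$, and that the $q_0$-coordinate is nonnegative on stage $0$. The remaining formulas follow by substitution, and (iii) follows by differentiation.
\end{proof}

\subsection{Construction of the objectives}
By (R2), dividing all objectives by $\ell$ lets us assume $\ell=1$ and $L\le1$. We use a small number $\varepsilon>0$ and a smaller number $\rho\le\varepsilon^2$ whose reciprocal is an integer, and we set
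\[
    M:=4/\rho^2,\qquad\tau:=1/M,\qquad\bar\gamma:=1-\tau^2.
\]
Assume that $\gamma_k\ge\bar\gamma$ for all $k\ge K$, where $K\ge1$, and let $\mu\in(0,\tau]$. The parameters are chosen in the order $\varepsilon,\rho,J,\mu$, and only $\mu$ may depend on $K$ and $\{\gamma_k\}$. In this subsection, the constants in $O(\cdot)$ depend only on the rule, the pairs in~\eqref{eq:pump}, and $L$. The symbol $o(1)$ denotes a quantity that tends to zero with $\rho$, uniformly in all indices and in the other parameters. Note that $\tau=o(1)\rho$.

For each $i$, we shall construct affine pieces $I$, $W$, $0$, $A_{j,i}$, $B_{j,i}$, and $C_{j,i}$. With $\Phi_i$ denoting their supremum, the objectives are
\begin{equation}\label{eq:f}
    f_i(x):=\min_z\Bigl\{\tau^2\Phi_i(z)+\frac L4\norm{x-z}^2\Bigr\}+\frac{\tau^2\mu}2\norm x^2.
\end{equation}
The first term is a Moreau envelope, so its gradient is $(L/2)$-Lipschitz. The problem therefore belongs to $\mathcal F_m$ when $\tau$ is small. If a piece $\Lambda$ attains the supremum at $x-2\tau^2\nabla\Lambda/L$, then this point is the minimizer in~\eqref{eq:f}, and
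\begin{equation}\label{eq:local}
    f_i(x)=\tau^2\Lambda(x)-\frac{\tau^4}L\norm{\nabla\Lambda}^2+\frac{\tau^2\mu}2\norm x^2,\qquad
    \nabla f_i(x)=\tau^2(\nabla\Lambda+\mu x).
\end{equation}

We assign a piece $\Lambda_i^k$ to every step $k$ and objective $i$. We then run Algorithm~\ref{alg} with the values and gradients at $y^k$ and $x^k$ given by~\eqref{eq:local} for $\Lambda=\Lambda_i^k$. Lemma~\ref{lem:active} will confirm that these are the true values and gradients.

Write $w^k:=(x^k-x^{k-1})/\tau$, so that $w^{k+1}=\gamma_kw^k-d^{k+1}/\tau$. If $k$ is the last step of a leg, we call $x^k+\tau w^k/2$ a \emph{junction point}. For each $i$, the pieces of consecutive legs will agree at their junction point.

Suppose that all objectives have pieces with the same gradient $g$ during $t/\tau\le M$ steps after an index $k\ge K$. By (R3), each of these steps has the form $w^{s+1}=\gamma_sw^s-\tau(g+\mu y^{s+1})$. Since $1-\gamma_s\le\tau^2$ and $\mu\le\tau$, summation gives
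\begin{equation}\label{eq:flight}
    x^{k+t/\tau}\approx x^k+tw^k-\tfrac12t^2g,\qquad w^{k+t/\tau}\approx w^k-tg.
\end{equation}
The errors are linear combinations of $x^k$, $w^k$, and $g$, with scalar coefficients that are $O(\tau)$ and do not depend on these vectors.

\paragraph{The start.}
Put $k_0:=K+3M/2$. Working backwards, we arrange that $(x^{k_0},w^{k_0})=(p_0,q_0)$. All vectors in this part lie in $H_0\oplus\R u$.

The last $M/4$ steps form the coast and use the piece $0$. By~\eqref{eq:flight}, this determines the state at the start of the coast, which is $(p_0-q_0/4,q_0)+O(\tau)$.

The preceding $M/4$ steps form the bounce and use $W$. For $\sigma\in[1/2,2]$, there is a unique $\nabla W=4(\sigma u-q_0)+O(\tau)$ for which the bounce starts with velocity $\sigma u$. The increment of $W$ between the two junction points of the bounce is continuous in $\sigma$ and equals $(\sigma^2-1)/2+O(\tau)$. We choose $\sigma=1+O(\tau)$ to make it zero, and we let $W$ vanish at both points. Denote the first of them by $z^0$. The bounce, the coast, and $W$ are then within $O(\tau)$ of the model.

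The first $K+M$ steps use a piece $I$ with $I(z^0)=0$. Define
\begin{equation}\label{eq:T}
    T_1:=1,\qquad T_{k+1}:=1+\gamma_kT_k,\qquad S_k:=T_1+\dots+T_k.
\end{equation}
Then $S_k\le k^2$ and $T_{K+M}\ge M/2$. First omit the terms $\mu y^k$ from these steps. The choice $\nabla I=-\theta u$ gives $w^k=\tau\theta T_ku$. Thus the required state is reached with $\theta=\sigma/(\tau T_{K+M})\le3$ and $x^0=x^{K+M}-\tau^2\theta S_{K+M}u$. With the terms $\mu y^k$ restored, the linear equations for $(x^0,\nabla I)$ remain uniquely solvable for small $\mu$, and the change in their solution tends to zero with $\mu$. In particular,
\begin{equation}\label{eq:x0}
    0<\norm{x^0}=O(K^2).
\end{equation}

\paragraph{The stages.}
Define the energies $\En_i^k:=\Lambda_i^k(x^k)+\frac12\norm{w^k}^2$. Stage $j$ starts at an index $k_j$ with $(x^{k_j},w^{k_j})=r_j(p_j,q_j)$, where $r_0=1$. It proceeds as follows.
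\begin{enumerate}[label=\arabic*.]
    \item If $j\ge1$, take $\rho M$ pumping steps with pieces $C_{j,i}$ of gradient $r_jg_{j,i}$. Let $k_j'$ be the index reached, and put $k_0':=k_0$.
    \item Define $r_{j+1}>0$ by $(\frac12+\varepsilon)r_{j+1}^2=\En_1^{k_j'}$.
    \item Take $M$ steps with pieces $A_{j,i}$ and then $M$ steps with pieces $B_{j,i}$. Their two gradients do not depend on $i$, and they are chosen so that the final state is $r_{j+1}(p_{j+1},q_{j+1})$.
\end{enumerate}
The constant term of each new piece is fixed by agreement with the preceding piece at the junction point. That point is known before the new leg begins, so the definition is not circular.

\begin{lemma}\label{lem:growth}
If $\varepsilon$ and then $\rho$ are small enough, all stages are well defined and have the following properties.
\begin{enumerate}
    \item We have $r_1=1+O(\varepsilon)$. For $j\ge1$, we have $r_{j+1}=(1+O(\rho))r_j$ and $r_{j+P}^2\ge(1+\eta\rho)r_j^2$.
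    \item For $j\ge1$ and $k_j\le k\le k_j'$, we have $\Lambda_i^k(x^k)=(\varepsilon+o(1))r_j^2$ for all $i$.
    \item The positions, velocities, and piece gradients of stage $j$ lie in $H_j\oplus H_{j+1}$. After division by $r_j$, they are within $O(\varepsilon)$ of the model. The same holds for the constant terms of the pieces after division by $r_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\En_1^{k_0}=1/2$, so $r_1^2=1/(1+2\varepsilon)$. We show by induction that
\begin{equation}\label{eq:ind}
    \En_1^{k_j}=\bigl(\tfrac12+\varepsilon+O(\tau)\bigr)r_j^2\quad\text{for all }j\ge1.
\end{equation}

Consider pumping leg $j\ge1$. By (R4), each step changes $w^k$ by $O(\tau r_j)$. Hence $x^k=r_j(p_j+O(\rho))$ and $w^k=r_j(q_j+O(\rho))$ throughout the leg. Each energy therefore changes by $O(\rho r_j^2)$, and~\eqref{eq:ind} gives $r_{j+1}=(1+O(\rho))r_j$.

Next consider the ascent and the descent of any stage $j\ge0$. By~\eqref{eq:flight}, their two gradients solve a linear system whose scalar coefficient matrix is within $O(\tau)$ of
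\[
    \begin{pmatrix}3/2&1/2\\1&1\end{pmatrix}.
\]
This matrix is invertible, and the model data give the solution $(\xi_j,\zeta_j)$. So the gradients exist, lie in $H_j\oplus H_{j+1}$ by (R1), and equal $r_j(\xi_j+O(\varepsilon))$ and $r_j(\zeta_j+O(\varepsilon))$.

A step with common piece gradient $g$ has $w^k-w^{k-1}=-\tau g+O(\tau^2r_j)$. It changes the value of the piece by $\tau\ip g{w^k}$, and it changes $\frac12\norm{w}^2$ by $-\tau\ip g{w^k}+O(\tau^2r_j^2)$. A change of piece contributes $O(\tau r_j^2)$. Thus the ascent and the descent together change each energy by $O(\tau r_j^2)$. The definition of $r_{j+1}$ now gives~\eqref{eq:ind} for $j+1$, with a constant independent of $j$.

We now estimate the pumping leg more precisely. Rescale the data of a pumping step by (R2) with $t=1/(\tau^2r_j)$, and write $G_j=(g_{j,i})_{i=1}^m$. Except at the first step of the leg, \eqref{eq:local} shows that the rescaled data are $(G_j+z,\,v,\,G_j^\top v+s\one)$, where
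\[
    z=\frac{\mu y^k}{r_j}=O(\tau),\qquad v=\frac{\gamma_{k-1}w^{k-1}}{\tau r_j}=\frac{q_j+O(\rho)}\tau,\qquad s=\frac{\mu\ip{x^{k-1}+y^k}{v}}{2r_j}=O(\tau)\norm v.
\]
Up to isometry there are only $P$ pairs $(G_j,q_j)$. Hence~\eqref{eq:h} gives $\ip{d^k}{q_j}\le\tau^2r_j(h_j+o(1))$ uniformly. The first step and the damping together change $w^k$ by only $O(\tau r_j)$. Summing over the leg, we obtain
\begin{align}
    \tfrac12\norm{w^{k_j'}}^2-\tfrac12\norm{w^{k_j}}^2&\ge-\rho r_j^2\,(h_j+o(1)),\label{eq:kin}\\
    \Lambda_i^{k_j'}(x^{k_j'})-\Lambda_i^{k_j}(x^{k_j})&=\rho r_j^2\,(\ip{g_{j,i}}{q_j}+o(1)).\label{eq:pot}
\end{align}
Adding these for $i=1$ and using~\eqref{eq:ind} yields
\[
    (\tfrac12+\varepsilon)(r_{j+1}^2-r_j^2)\ge\rho r_j^2\,\bigl(\ip{g_{j,1}}{q_j}-h_j+o(1)\bigr).
\]
Over $P$ consecutive stages the scale varies by a factor $1+O(\rho)$. So~\eqref{eq:pump} gives $(\frac12+\varepsilon)(r_{j+P}^2-r_j^2)\ge\rho r_j^2(\eta+o(1))$, which proves (i).

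The difference $\En_i^k-\En_1^k$ is zero at $k=k_1$. By~\eqref{eq:pump}, the numbers $\ip{g_{j,i}-g_{j,1}}{q_j}$ sum to zero over any $P$ consecutive stages. By~\eqref{eq:pot}, the difference therefore changes by $o(1)\rho r_j^2$ over stages $j,\dots,j+P-1$, and by $O(\rho r_j^2)$ within them. The geometric growth in (i) gives $\sum_{s=1}^j\rho r_s^2=O(r_j^2)$. Hence $\En_i^k-\En_1^k=o(1)r_j^2$ throughout stage $j$, and (ii) follows from~\eqref{eq:ind}.

Finally, (c) in the sense of positions, velocities, and gradients has been shown above, using~\eqref{eq:flight}. Each piece of stage $j$ has the value $O(\varepsilon r_j^2)$ at $r_jp_j$ or at $r_{j+1}p_{j+1}$. This follows from (ii), or from the junction with the coast in the case of $A_{0,i}$. The corresponding model piece vanishes at $p_j$ or $p_{j+1}$, which gives the claim on the constant terms and completes (iii).
\end{proof}

Since Lemma~\ref{lem:growth} is uniform in $J$, we can now fix $J$ so large that
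\begin{equation}\label{eq:J}
    r_{j'}\ge\varepsilon^{-2}r_j\quad\text{whenever }j'\ge j+J-1.
\end{equation}

\begin{lemma}\label{lem:active}
If $\varepsilon$, then $\rho$, and finally $\mu$ are small enough, then~\eqref{eq:local} holds with $\Lambda=\Lambda_i^k$ at $x=x^k$ and $x=y^k$, for all $k\ge1$ and all $i$. Moreover, every $f_i$ is minimized at the origin, with value zero.
\end{lemma}
\begin{proof}
We must show that $\Lambda_i^k$ attains the supremum $\Phi_i$ at the two \emph{test points} $x^k-2\tau^2\nabla\Lambda_i^k/L$ and $y^k-2\tau^2\nabla\Lambda_i^k/L$. Put $r=r_j$ if step $k$ belongs to stage $j$, and $r=1$ otherwise. The test points are within $O(\tau^2r)$ of $x^k$, and in stage $j$ they lie in $H_j\oplus H_{j+1}$.

At the origin, every model piece of a stage is at most $-\beta$. So Lemma~\ref{lem:growth}(iii) shows that every piece $\Lambda$ of stage $j'$ satisfies
\begin{equation}\label{eq:far}
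    \Lambda(0)\le-\tfrac12\beta r_{j'}^2,\qquad\norm{\nabla\Lambda}=O(r_{j'}).
\end{equation}
In particular, $\Phi_i$ is finite. In Steps~1--3 we take $k>K+M$ and leave the piece $I$ aside.

\emph{Step 1: neighboring pieces.}
Fix an absolute constant $t_0\in(0,1/10)$ such that, within time $t_0$ of a meeting of legs, the model slopes in Lemma~\ref{lem:model}(iii) change by at most $1/8$.

Let $\Lambda$ and $\Lambda'$ be the pieces of two consecutive legs, which agree at the junction point $x^s+\tau w^s/2$. Within time $t_0$ of this junction, Lemma~\ref{lem:model}(iii) and the closeness to the model give $\ip{\nabla\Lambda'-\nabla\Lambda}{w^k}\ge r^2/2$. Also $w^{s+1}=w^s+O(\tau r)$. In this time range, it follows that
\[
    (\Lambda'-\Lambda)(x^k)\le-\tau r^2/5\quad(k\le s),\qquad(\Lambda'-\Lambda)(x^k)\ge\tau r^2/5\quad(k>s).
\]
Near a pumping leg, we apply this to both $(B_{j-1,i},C_{j,i})$ and $(C_{j,i},A_{j,i})$. At the start of the bounce, we apply it to $(0,W)$. In each case, the assigned piece exceeds the other pieces meeting there by at least $\tau r^2/5$ at $x^k$.

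Every other comparison in Lemma~\ref{lem:model}(i) and (ii) between the assigned piece and a nonzero piece has a positive margin that depends only on $t_0$ and $\beta$. So does the comparison of $\bar W$ with $0$ on the rest of the bounce. These margins survive the $O(\varepsilon)$ perturbation. All the pieces involved have gradients $O(r)$, so all these strict inequalities persist at the test points.

\emph{Step 2: the zero piece.}
We claim that, in stage $j$,
\begin{equation}\label{eq:floor}
    \Lambda_i^k(x^k)\ge\tfrac12\varepsilon r_j^2,
\end{equation}
except during the first $t_0$ time units of ascent $0$. On pumping legs, this is Lemma~\ref{lem:growth}(ii). Within time $t_0$ before a pumping leg the assigned value is decreasing, and within time $t_0$ after it the value is increasing, so~\eqref{eq:floor} holds there too. Elsewhere the value is at least $(t_0/8-O(\varepsilon))r_j^2$ by Lemma~\ref{lem:model}(i). In the exceptional range, Step~1 has already compared $A_{0,i}$ with $0$. Thus the assigned piece is nonnegative at all test points with $k>K+M$.

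\emph{Step 3: distant pieces.}
Take a test point of stage $j$ and a piece $\Lambda$ of stage $j'$ with $|j-j'|\ge2$.
\begin{itemize}
    \item If $|j-j'|\le J-2$, then $\nabla\Lambda$ is orthogonal to the test point, so $\Lambda$ takes the negative value $\Lambda(0)$ there.
    \item If $j'\ge j+J-1$, the value is negative by~\eqref{eq:J} and~\eqref{eq:far}.
    \item If $j'\le j-J+1$, the same relations bound the value above by $O(\varepsilon^2)r_j^2$. By~\eqref{eq:floor}, this is below the assigned piece.
\end{itemize}
By orthogonality again, $W=W(0)<0$ at the test points of all stages $j\ge1$, and the pieces of those stages are negative on $H_0\oplus\R u$.

\emph{Step 4: the piece $I$.}
First omit the terms $\mu y^k$ from the first $K+M$ steps, so that $I(x)=-\theta\ip u{x-z^0}$. The test points of these steps have the form $z^0-su$ with $s\ge\tau/4$. There $I>0>W$. Every stage piece is constant in the direction $u$, and it is negative at $z^0$ by Lemma~\ref{lem:model}(ii) and Step~3. So $I$ attains the supremum at these points. At the origin and at all later test points, the $u$-coordinate exceeds that of $z^0$ by at least $\tau/4$, and hence $I\le-\theta\tau/4$.

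Only finitely many test points have a nonzero component in $H_0\oplus\R u$, and the margins just found are bounded below independently of $\mu$. The inequalities therefore persist when the terms $\mu y^k$ are restored with $\mu$ small enough.

Finally, all pieces other than $0$ are negative at the origin. Thus $\Phi_i\ge0=\Phi_i(0)$, and~\eqref{eq:f} gives $f_i\ge0=f_i(0)$.
\end{proof}

\subsection{Proof of the main theorem}
The construction shows that any long run of large momentum values amplifies the error.

\begin{proposition}\label{prop:window}
Let $d$ have no dissipative weight. There are $\bar\gamma<1$, $c>0$, and integers $n$ and $k_*$, depending only on $d$ and $\ell/L$, with the following property. Suppose that $1\le K<N\le\infty$ and $\gamma_k\ge\bar\gamma$ for $K\le k<N$. Then there are a problem in $\mathcal F_m$ on $\R^n$, all of whose objectives are minimized at the origin, and $x^0\ne0$ such that
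\[
    u_0(x^k)\ge c\,K^{-4}\exp(c(k-K))\,L\norm{x^0}^2\quad\text{for all integers $k$ with }K+k_*\le k\le N.
\]
\end{proposition}
\begin{proof}
The values $\gamma_k$ with $k\ge N$ do not affect $x^0,\dots,x^N$, so we may assume $N=\infty$. By Lemma~\ref{lem:active}, the sequence constructed above is the output of Algorithm~\ref{alg} on the problem~\eqref{eq:f}. For this problem, $X^*=\{0\}$ and $u_0=\min_if_i$. In stage $j\ge1$, \eqref{eq:local} and~\eqref{eq:floor} give $u_0(x^k)\ge\varepsilon\tau^2r_j^2/4$. Stage~$1$ begins before step $K+4M$, each stage has at most $3M$ steps, and $r_j$ grows geometrically by Lemma~\ref{lem:growth}(i). Together with~\eqref{eq:x0}, this proves the claim with $k_*=4M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i): Apply Proposition~\ref{prop:window} with $N=\infty$, and note that $u_0(x^k)\le L\norm{x^k}^2/2$ for that problem.

(ii): Suppose that $\{E_k\}$ is bounded. In Proposition~\ref{prop:window} we have $D=\norm{x^0}$. Hence every run of values $\gamma_k\ge\bar\gamma$ that starts at $K$ has length $O(\log(K+1))$. For $N\ge2$, there is thus an integer $B=O(\log N)$ such that any $B$ consecutive values among $\gamma_1,\dots,\gamma_N$ include one below $\bar\gamma$. With~\eqref{eq:T}, we get
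\[
    T_k=\sum_{s=1}^k\prod_{i=s}^{k-1}\gamma_i\le\frac B{1-\bar\gamma}\quad(k\le N),\qquad\text{and so}\qquad S_N=O(N\log N).
\]
Now take $n=1$, $x^0=1$, and $f_i(x)=\nu x^2/2$ for all $i$, where $\nu=L/(2S_N)$. By (R3) and induction on $k\le N$,
\[
    0\le x^{k-1}-x^k\le\frac{\nu T_k}\ell,\qquad 1\ge y^k\ge x^k\ge1-\frac{\nu S_k}\ell\ge\frac12.
\]
Therefore $E_N\ge\nu/(8L)=1/(16S_N)$, which proves (ii).
\end{proof}

\section{Characterization of the rules that can be accelerated}\label{sec:char}
We now apply Theorem~\ref{thm:main} to two natural families of rules. The first consists of those that combine the gradients without looking at the momentum or at the objective values.

\begin{theorem}\label{thm:blind}
Let $d=d(G)$ be a weighting rule that does not depend on $v$ or $\delta$. If it has a dissipative weight $\lambda$, then $d(G)=G\lambda$ at every point of continuity of $d$. If $d$ is continuous, the following statements are equivalent.
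\begin{enumerate}
    \item There is $\lambda\in\Delta^m$ with $d(G)=G\lambda$ for all $G$.
    \item $E_k=O(1/k^2)$ for every momentum factor~\eqref{eq:ab}.
    \item The rule is accelerable.
    \item The rule is stable.
\end{enumerate}
\end{theorem}
\begin{proof}
At a point of continuity, $h(G,e)=\ip{d(G)}e$. The inequality $\ip{G\lambda}e\le\ip{d(G)}e$ for all unit vectors $e$ forces $d(G)=G\lambda$.

Under (i), Algorithm~\ref{alg} is the single-objective method for $f_\lambda$, whose minimizer belongs to $X^*$. For the factors~\eqref{eq:ab}, Theorem~\ref{thm:TFY} with $m=1$ gives
\[
    u_0(x^k)\le f_\lambda(x^k)-\min f_\lambda=O(LD^2/k^2).
\]
This proves (ii), and hence (iii). It also proves (iv), because $f_\lambda$ is coercive.

Conversely, under (iii) or (iv), Theorem~\ref{thm:main} and the first claim give $d(G)=G\lambda$ with $\sum_i\lambda_i=1$. Suppose that $\lambda_j<0$. On the real line, take $f_j(x)=Lx^2/2$ and $f_i(x)=\nu x^2/2$ for $i\ne j$, with $\nu>0$ small. Then $x^k=(1+c)y^k$ for some $c>0$. From $x^0=1$, we get $x^k\ge(1+c)^k$ for every momentum factor. This contradicts both (iii) and (iv).
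\end{proof}

For example, the steepest descent rule is continuous, and for $m\ge2$ it is not a weighted sum. The gradient surgery rule of \citet{Yu}, averaged over two objectives, is
\[
    d(G)=\frac{g_1+g_2}2-\frac{\ip{g_1}{g_2}}2\Bigl(\frac{g_1}{\norm{g_1}^2}+\frac{g_2}{\norm{g_2}^2}\Bigr)\quad\text{if }\ip{g_1}{g_2}<0,
\]
and it is the mean gradient otherwise. It is continuous at linearly independent pairs, and its weights are not constant there. Neither rule has a dissipative weight. For every pair $(a,b)$ in~\eqref{eq:ab} and every fixed ratio $\ell/L$, each of them therefore diverges exponentially on some strongly convex problem.

The second family expresses the aim of avoiding weights altogether. Listing an objective twice does not change the Pareto set, but it does change the mean of the objectives. A method without built-in weights should not notice it. We call a sequence $\{d_m\}_{m\ge1}$ of rules, one for each number of objectives, \emph{weight-free} if $d_m(G,v,\delta)$ lies in the convex hull of $g_1,\dots,g_m$ and depends only on $v$ and the set $\{(g_i,\delta_i)\mid i=1,\dots,m\}$, and not otherwise on $m$. All three rules in~\eqref{eq:examples} are weight-free.

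\begin{theorem}\label{thm:free}
Let $\{d_m\}$ be weight-free, and suppose that every $d_m$ is accelerable or stable. Then the high-speed response of $d_m$ equals that of multi-objective FISTA, namely
\begin{equation}\label{eq:max}
    h_m(G,e)=\max_{i=1,\dots,m}\ip{g_i}e.
\end{equation}
In particular, if a single index $j$ attains this maximum and the vector $d_m$ converges in the limit~\eqref{eq:h}, then its limit is $g_j$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, each $d_m$ has a dissipative weight. The set of these weights is convex and invariant under permutations, so it contains $\one/m$.

Fix $G$, $e$, and an index $j$, and append $N$ copies of $g_j$ to $G$ to obtain $G'$. The perturbations in~\eqref{eq:h} are common to all objectives, so copies remain copies. Hence
\[
    h_m(G,e)=h_{m+N}(G',e)\ge\frac{\sum_{i=1}^m\ip{g_i}e+N\ip{g_j}e}{m+N}.
\]
Letting $N\to\infty$ gives $h_m(G,e)\ge\ip{g_j}e$ for every $j$. The reverse inequality in~\eqref{eq:max} and the last claim hold because $d_m$ takes convex combinations. Multi-objective FISTA satisfies the hypotheses by Theorem~\ref{thm:TFY}, so~\eqref{eq:max} is also its response.
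\end{proof}

Thus a weight-free accelerated method that has a high-speed limit must follow the objective that is doing worst along the current velocity. This is the selection made by the inertial system of \citet{SP}.

Finally, we show that stability imposes no further condition on the high-speed response.

\begin{proposition}\label{prop:sharp}
Let $d$ be a weighting rule that takes convex combinations, and let $h$ be its high-speed response. Then some stable rule has the response $h$ if and only if $d$ has a dissipative weight.
\end{proposition}
\begin{proof}
Necessity is Theorem~\ref{thm:main}(i). Conversely, let $\lambda$ be a dissipative weight. Taking $g_j=-e$ and $g_i=0$ for $i\ne j$ gives $-\lambda_j\le h(G,e)\le0$, so $\lambda\in\Delta^m$. Define the weighting rule
\[
    \tilde d:=\begin{cases}d,&\text{if }\ip{G\lambda-d}{v-d}\le0,\\ G\lambda,&\text{otherwise.}\end{cases}
\]
Its response is at most $\max(h(G,e),\ip{G\lambda}e)=h(G,e)$. Take a sequence of data in~\eqref{eq:h} along which $\ip de\to h(G,e)$. If $h(G,e)>\ip{G\lambda}e$, then eventually $\tilde d=d$ along this sequence. Otherwise, both cases give the limit $h(G,e)$. So $\tilde d$ has the response $h$.

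Now run Algorithm~\ref{alg} with $\tilde d$. At step $k$, we have $\ell(x^k-x^{k-1})=v-\tilde d$ and $\ip{G\lambda-\tilde d}{v-\tilde d}\le0$. Convexity and the descent lemma yield
\[
    \ell\,[f_\lambda(x^k)-f_\lambda(x^{k-1})]\le\ip{G\lambda}{v-\tilde d}+\tfrac12\norm{\tilde d}^2\le\tfrac12\norm v^2-\tfrac12\norm{v-\tilde d}^2.
\]
Since $\gamma_k\in[0,1]$, the energy $f_\lambda(x^k)+\frac\ell2\norm{x^k-x^{k-1}}^2$ is non-increasing. The iterates are bounded because $f_\lambda$ is coercive.
\end{proof}

\section{Conclusion}\label{sec:conc}
For the rules of Definition~\ref{def:rule} with a constant stepsize, we have shown that a prescribed momentum factor can give the rate $o(1/(k\log k))$ only if the rule has a dissipative weight. Among continuous rules that read only the gradients, this leaves exactly the weighted sums. Among weight-free rules that work for every number of objectives, it forces the high-speed response of multi-objective FISTA.

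Several questions remain. Theorem~\ref{thm:free} determines only an upper limit at high speed, and the two accelerated rules in~\eqref{eq:examples} show that the whole rule is not unique. Proposition~\ref{prop:sharp} gives bounded iterates but no rate, so we do not know which dissipative responses allow $O(1/k^2)$ in general. We also do not know whether the logarithm in Theorem~\ref{thm:main}(ii) can be removed. Rules with memory or randomness, varying stepsizes, and momentum factors chosen from the iterates are not covered by our results.

\end{document}
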